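# The Width Cost of Pairwise Interactions in Additive Models with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—An additive model with a learned link, $g(\sum_j f_j(x_j))$, can express interactions between variables. We determine how wide the link network must be for several families of bilinear interactions. Inputs are uniform on a cube, the $L^2$ error is $\varepsilon$, the link is a ReLU network with one hidden layer, and the components are unrestricted. For a fixed target in which $p$ variables interact along a forest and one more variable enters linearly, the optimal width is $\Theta(\varepsilon^{-(p-P)})$, where $P$ is the path cover number of the forest. Beyond forests the exponent need not be an integer: an explicit quadratic polynomial has optimal width $\Theta(\varepsilon^{-7/2})$. In high dimension, for $p^{-1/2}\le\varepsilon\le\varepsilon_0$, the normalized nearest-neighbour chain needs a width whose logarithm is $p\log(1/\varepsilon)+O(p\log\log(1/\varepsilon))$. The same holds with high probability for a dense Gaussian quadratic form. To leading order, this is the logarithm of the size of a lookup table.

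## I. Introduction

Additive models avoid the curse of dimensionality by using only functions of one variable. An unknown link enlarges the class and still permits efficient estimation when the model is correct [2], [3]. The generalized sparse additive model with unknown link function (GSAMUL) of Yuan et al. [1] uses B-spline components and a network link, with one hidden layer in the experiments. Its authors present the learning of variable interactions through the link as a main advantage. Their theorems concern the training procedure, and leave open how much interaction a link of given size can express.

In approximation theory, the functions $g(\sum_j f_j(x_j))$ are called nomographic. Those with continuous $g$ and $f_j$ are nowhere dense in the uniform norm [4], and a fitting algorithm is given in [5]. In $L^2$, however, the additive part can store the digits of all inputs. Schmidt-Hieber [6] used this to approximate any Lipschitz function of $n$ variables with $O(\varepsilon^{-n})$ nodes in the link layer.

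Lower bounds for a given target are harder to obtain. Parameter counting describes the worst member of a large class, whereas a quadratic has only $O(p^2)$ coefficients. Arguments that split the variables into two groups, as in Abelson [8], detect the rank of an off-diagonal block of the Hessian, which is at most $p/2$. The closest phenomenon that we know concerns oscillatory integrals. Christ [9, Examples 2.3 and 2.4] showed that a chain phase gives faster decay than a triangle phase, because adding one-variable terms turns the triangle into a square. His analysis also uses sublevel sets defined by arbitrary measurable functions. We connect sets of this kind to the size of the link.

This paper makes three contributions.

- **Reduction:** For targets with bilinear interactions, we bound the width from above by the spectra of diagonal perturbations of the interaction matrix (Theorem 1). We bound it from below by the reciprocal volume of a sublevel set (Theorem 2).
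- **Exact rates:** For fixed targets with one extra linear variable, the bounds match for all weighted forests (Theorem 3). They also match for an example with exponent $7/2$ (Theorem 4).
- **High dimension:** For $p^{-1/2}\le\varepsilon\le\varepsilon_0$, the lookup table is optimal to leading logarithmic order for the chain and for most dense quadratic forms (Theorem 5).

## II. Additive model with unknown link function

### A. Problem formulation

Let $\mathcal X=[-\frac12,\frac12]$. Inputs are independent and uniform on $\mathcal X$, and all functions are real-valued and Borel. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation on $\mathbb R$. A link of width $N$ has the form
$$g(t)=c_0+\sum_{k=1}^N c_k\max\{w_kt+b_k,0\}.$$
Let $N(F,\varepsilon)$ be the least width for which some link and some components satisfy $\|F-g(\sum_jf_j)\|\le\varepsilon$.

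Until Section V-C, the target is
$$F(x_0,x)=x_0+\sum_{j=1}^p\varphi_j(x_j)+\tfrac12x^TAx,\qquad (x_0,x)\in\mathcal X\times\mathcal X^p. \tag{1}$$
The main effects $\varphi_j$ are Lipschitz, and $A\ne0$ is symmetric with zero diagonal. The interaction graph $G$ has vertices $1,\dots,p$ and an edge $ij$ whenever $A_{ij}\neq0$.

### B. Two measures of interaction

The components can absorb any diagonal quadratic form. This suggests the minimum rank
$$\mathrm{mr}(A)=\min\{\operatorname{rank}(A+D):D\text{ real diagonal}\}.$$
The lower bounds use the sublevel volume
$$\Lambda_A(\delta)=\sup_{\psi_1,\dots,\psi_p}\operatorname{vol}\{x\in\mathcal X^p:|(Ax)_j-\psi_j(x_j)|\le\delta\text{ for all }j\}, \tag{2}$$
where the $\psi_j$ are arbitrary functions of one variable. Adding a diagonal matrix to $A$ does not change $\Lambda_A$. Table I lists rates proved below.

**Table I.** Optimal width for (1), with $F$ fixed and $\varepsilon\to0$.

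| Interactions | $N(F,\varepsilon)$ |
|---|---|
| All pairs, equal weights | $\Theta(\varepsilon^{-1})$ |
| Star, $p\ge3$ | $\Theta(\varepsilon^{-2})$ |
| Perfect matching | $\Theta(\varepsilon^{-p/2})$ |
| Chain | $\Theta(\varepsilon^{-(p-1)})$ |
| The form in (7) | $\Theta(\varepsilon^{-7/2})$ |

*Remark 1:* If $F$ is the regression function, the excess squared risk of a predictor $u$ is $\|u-F\|^2$. A rate $\Theta(\varepsilon^{-\kappa})$ therefore means that every fitted model of width $N\ge1$ has excess risk at least $c_FN^{-2/\kappa}$. This holds for any sample size, spline basis, penalty and optimizer.

## III. Construction of the additive part and the link

The construction uses quantization before summation [7] and digit packing [6]. It applies them to the eigen-coordinates of $A+D$.

**Theorem 1.** *For $F$ as in (1), there is a constant $C_F$ such that, for every diagonal $D$ and every $0<\varepsilon\le1$,*
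$$N(F,\varepsilon)\le C_F\prod_{i=1}^p\max\{1,|\lambda_i|/\varepsilon\},$$
*where the $\lambda_i$ are the eigenvalues of $A+D$. The components can be taken constant on $O(1/\varepsilon)$ equal cells.*

**Proof.** Let $v_i$ be orthonormal eigenvectors. Put $a_0(t)=t$ and $a_j(t)=\varphi_j(t)-D_{jj}t^2/2$ for $j\ge1$. Then
$$F=\sum_{j=0}^pa_j(x_j)+\tfrac12\sum_i\lambda_i(v_i^Tx)^2.$$

*Step 1: The additive part.* Set
$$m_i=\lceil3p^3\max\{1,|\lambda_i|/\varepsilon\}\rceil,\qquad k_i(x)=\sum_{j=1}^p\lfloor m_iv_{ij}x_j\rfloor.$$
We have $|k_i/m_i-v_i^Tx|\le p/m_i$, $|v_i^Tx|\le p$ and $|k_i|\le2pm_i$. Replacing each $v_i^Tx$ by $k_i/m_i$ therefore changes $F$ by at most $\sum_i3p^2|\lambda_i|/(2m_i)\le\varepsilon/2$.

Let $\beta_1=1$ and $\beta_{i+1}=(4pm_i+1)\beta_i$. The map $\iota(k)=\sum_i\beta_ik_i$ is injective on the integer box $|k_i|\le2pm_i$. With $R=\sum_j\sup|a_j|$ and $v_{i0}=0$, define
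$$f_j(t)=\sum_i\beta_i\lfloor m_iv_{ij}t\rfloor+\frac{a_j(t)}{4R}.$$

*Step 2: The link.* For each $k$ in the box, set
$$g(t)=\tfrac12\sum_i\lambda_i(k_i/m_i)^2+4R(t-\iota(k))\qquad\text{when }|t-\iota(k)|\le\tfrac14.$$
Interpolate linearly between these intervals and extend by constants. This link needs one node per breakpoint, so its width is at most $2\prod_i(4pm_i+1)$. Its uniform error is at most $\varepsilon/2$.

Finally, round each input to the centre of one of $O(1/\varepsilon)$ equal cells before applying $f_j$. Since $F$ is Lipschitz, this adds at most $\varepsilon/2$ to the error. ∎

*Remark 2:* The link is bounded, so the jumps of $f_j$ can be smoothed at arbitrarily small $L^2$ cost. Splines of any fixed degree with $O(1/\varepsilon)$ suitably placed knots thus achieve the same order of width.

## IV. Lower bound analysis

Write $f(x)=\sum_jf_j(x_j)$. If we know $f(x)$ and $x_j$, we can evaluate the model after changing $x_j$, and so estimate $(Ax)_j$. Each level set of $f$ should therefore resemble a set in (2). The difficulty is that $f$ may take infinitely many values, and the breakpoints of $g$ may lie at unrelated scales. The following lemma replaces $f(x)$ by its nearest breakpoint.

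Let $X^j$ be $X$ with coordinate $j$ resampled, and put $\mathcal I(\zeta)=\sum_j\mathbb E(\zeta(X^j)-\zeta(X))^2$.

**Lemma 1.** *Let $Q(x)=\sum_j\varphi_j(x_j)+\frac12x^TAx$ on $\mathcal X^n$, with $A$ symmetric and zero on the diagonal. Let $u=g\circ f$, where $g$ is any function with $\mathrm{TV}(g)\le V<\infty$. Suppose that $\mathcal I(u-Q)\le n\delta^2$ with $\delta>0$. Let $L\ge2$ be an integer, and let $\Omega\subset\mathcal X^n$ have volume at least $3/4$.*

*Then there are a set $E\subset\Omega$, a set $J$ of at least $n-8n/L$ indices, a constant $a$ and functions $\psi_j$ such that*
$$\operatorname{vol}(E)\ge\frac1{12(V/\delta+1)(L+1)^n} \tag{3}$$
*and, for all $x\in E$ and $j\in J$,*
$$|u(x)-a|\le\delta,\qquad|(Ax)_j-\psi_j(x_j)|\le2L^3\delta. \tag{4}$$

**Proof.** Partition $\mathbb R$ according to the integer part of $\mathrm{TV}(g|_{(-\infty,t]})/\delta$. This gives at most $V/\delta+1$ intervals, possibly degenerate, on each of which $g$ oscillates by at most $\delta$. Choose $\tilde g$ constant on these intervals with $|\tilde g-g|\le\delta$. Let $B$ consist of their finite endpoints and $0$, so that $|B|\le V/\delta+1$.

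For $t\in\mathbb R$, let $b(t)$ be the nearest point of $B$, taking the smaller in a tie. Put $r(t)=|t-b(t)|$ and $\sigma(t)=\operatorname{sign}(t-b(t))\in\{-1,0,1\}$. Define $\tilde g_\sigma(s)=\lim_{\tau\downarrow0}\tilde g(s+\sigma\tau)$. Then
$$r(t')\ge r(t)\quad\Longrightarrow\quad\tilde g(t')=\tilde g_{\sigma(t)}\big(b(t)+t'-t\big). \tag{5}$$
This is immediate if $r(t)=0$. Otherwise $\tilde g$ is constant on $(t'-r(t),t'+r(t))$, and the right side is its limit at an endpoint, taken from inside.

Draw independent copies $X^{(1)},\dots,X^{(L)}$ of $X$. Let $X^{j,l}$ be $X$ with coordinate $j$ replaced by $X_j^{(l)}$, and put $\zeta=u-Q$. Call $j$ *good* if all three conditions hold:

1. $r(f(X^{j,l}))\ge r(f(X))$ for some $l$.
2. $|X_j^{(l)}-X_j|\ge L^{-2}$ for every $l$.
3. $|\zeta(X^{j,l})-\zeta(X)|\le L\delta$ for every $l$.

By exchangeability, the first condition fails with probability at most $1/(L+1)$. The second fails with probability at most $2/L$. By Markov's inequality, the failure probabilities of the third sum over $j$ to at most $L\,\mathcal I(\zeta)/(L\delta)^2\le n/L$. The expected number of bad indices is thus at most $4n/L$.

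Hence, with probability at least $1/4$, we have $X\in\Omega$ and at most $8n/L$ indices are bad. Fix the copies so that the set of such $x$ has volume at least $1/4$.

Label each such $x$ by $(b(f(x)),\sigma(f(x)),l_1,\dots,l_n)$. Here $l_j=0$ if $j$ is bad, and otherwise $l_j$ is the first $l$ satisfying condition 1. There are at most $3|B|(L+1)^n$ labels, so some label class $E$ satisfies (3).

For this label, put $J=\{j:l_j\ne0\}$, $\xi_j=X_j^{(l_j)}$ and $a=\tilde g_\sigma(b)$. Taking $t'=t$ in (5) gives $\tilde g(f(x))=a$ on $E$, which proves the first part of (4). For $j\in J$, set $\psi_j(\xi_j)=0$ and otherwise
$$\psi_j(t)=\frac{\tilde g_\sigma\big(b+f_j(\xi_j)-f_j(t)\big)-a-\varphi_j(\xi_j)+\varphi_j(t)}{\xi_j-t}.$$
Let $x\in E$, and let $x'$ be $x$ with $x_j$ replaced by $\xi_j$. By (5), the first term in the numerator of $\psi_j(x_j)$ equals $\tilde g(f(x'))$. Also,
$$Q(x')-Q(x)=\varphi_j(\xi_j)-\varphi_j(x_j)+(\xi_j-x_j)(Ax)_j.$$
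By condition 3, this differs from $\tilde g(f(x'))-a$ by at most $(L+2)\delta$. Dividing by $|\xi_j-x_j|\ge L^{-2}$ proves the second part of (4). ∎

**Theorem 2.** *Let $F$ be as in (1) and $0<\varepsilon\le1$. There are $c,C>0$, depending only on $p$, such that $\|F-g\circ f\|\le\varepsilon$ implies*
$$\mathrm{TV}(g)+2\varepsilon\ge c/\Lambda_A(C\varepsilon)$$
*for every function $g$ and all components. Consequently, for some $c_F>0$,*
$$N(F,\varepsilon)+1\ge c_F/\Lambda_A(C\varepsilon). \tag{6}$$

**Proof.** We may assume that $\mathrm{TV}(g)<\infty$. Apply Lemma 1 to $F$ with $n=p+1$, $L=8n+1$, $\delta=2\varepsilon$ and $\Omega=\{|F-g\circ f|\le2\varepsilon\}$. Since $8n/L<1$, the set $J$ contains every index.

On $E$ we have $|F-a|\le4\varepsilon$. For fixed $x$, this confines $x_0$ to an interval of length $8\varepsilon$. Therefore $\operatorname{vol}(E)\le8\varepsilon\Lambda_A(4L^3\varepsilon)$, and comparison with (3) gives the first claim.

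A link of width $N$ has at most $N+1$ linear pieces. Clipping it to $[\min F,\max F]$ does not increase the error, and leaves total variation at most $(N+1)(\max F-\min F)$. This gives (6). ∎

*Remark 3:* The variation bound covers other links. For one sigmoid hidden layer, it bounds the sum of the absolute output weights from below. For $k$ ReLU hidden layers of width $N$, it bounds $(N+1)^k$ from below. If $x_0$ is removed from (1), the same proof applies with the loss of one factor $\varepsilon$.

## V. Sharp rates

### A. Forests and low-rank interactions

We recall zero forcing [10]. Some vertices are initially black. A black vertex with exactly one white neighbour forces that neighbour to become black. The number $Z(G)$ is the least size of an initial set that eventually blackens $G$.

Let $P(G)$ be the least number of vertex-disjoint induced paths covering the vertices, with single vertices allowed. We use two published facts about a tree $G$. The maximum nullity of a real symmetric matrix with off-diagonal graph $G$ is $P(G)$ [11], and this also equals $Z(G)$ [10]. Both extend to forests by summing over components.

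**Theorem 3.** *Fix $F$ as in (1). For all sufficiently small $\varepsilon$,*
$$c_F\,\varepsilon^{-(p-Z(G))}\le N(F,\varepsilon)\le C_F\,\varepsilon^{-\mathrm{mr}(A)}.$$

*(a) If $G$ is a forest, then $N(F,\varepsilon)=\Theta(\varepsilon^{-(p-P(G))})$ for all nonzero edge weights.*

*(b) Suppose that $A_{ij}=\langle v_i,v_j\rangle$ for $i\ne j$, where $v_j\in\mathbb R^k$ and two disjoint index sets each give a basis of $\mathbb R^k$. Then $N(F,\varepsilon)=\Theta(\varepsilon^{-k})$.*

**Proof.** The upper bound is Theorem 1 with a rank-minimizing $D$.

For the lower bound, follow a forcing sequence from a set of size $Z(G)$. When $j$ forces $v$, the $j$th constraint in (2) confines $x_v$ to an interval of length $2\delta/|A_{jv}|$. This interval depends only on coordinates that are already black. Integrating in reverse order gives
$$\Lambda_A(\delta)\le\prod_{j\to v}\frac{2\delta}{|A_{jv}|}=O(\delta^{p-Z(G)}).$$
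Now apply (6).

For (a), take a symmetric $M$ with graph $G$ and rank $p-P(G)$. Proceeding outward from a root in each tree, choose nonzero $s_j$ with $s_is_jM_{ij}=A_{ij}$ on every edge. With $S=\operatorname{diag}(s_j)$, the matrix $SMS-A$ is diagonal. Thus $\mathrm{mr}(A)\le p-P(G)=p-Z(G)$, and the bounds match.

For (b), the Gram matrix shows that $\mathrm{mr}(A)\le k$. If $I$ and $J$ index the two bases, then $A_{IJ}$ is invertible. After fixing the coordinates outside $J$, the constraints indexed by $I$ confine $x_J$ to a set of volume $(2\delta)^k/|\det A_{IJ}|$. Apply (6) again. ∎

The number of interactions does not determine their cost. The complete graph with equal weights has $\mathrm{mr}(A)=p-Z(G)=1$. Deleting all its edges except a spanning path raises the exponent to $p-1$.

### B. A quadratic with a non-integer exponent

Theorem 3 might suggest that the exponent always equals $\mathrm{mr}(A)$. The next example disproves this. Let
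$$\ell_1=x_1+x_2+x_3,\qquad\ell_2=x_1-x_3-x_4+x_5,\qquad\ell_3=x_1-x_3+2x_5,$$
$$q=\ell_1\ell_2+x_6\ell_3. \tag{7}$$
The function $x_0+q$ has the form (1), with the square terms counted as main effects.

**Theorem 4.** *As $\varepsilon\to0$, $N(x_0+q,\varepsilon)=\Theta(\varepsilon^{-7/2})$.*

**Proof.** *Upper bound.* We let $D$ diverge, in the spirit of border rank [12]. Put
$$\ell_4=\tfrac12(x_1-x_2+x_3),\qquad\ell_5=x_1-x_3+x_4+x_5,$$
$$\Delta=x_1^2-\tfrac12x_2^2+x_3^2-x_4^2-x_5^2.$$
Expanding gives $\frac12\ell_3^2+\Delta=\ell_1\ell_4+\ell_2\ell_5$. Hence, for $0<s\le1$,
$$q+\frac{x_6^2}{2s}-s\Delta=\frac{(x_6+s\ell_3)^2}{2s}+(\ell_1-s\ell_5)(\ell_2-s\ell_4)-s^2\ell_4\ell_5.$$
The Hessian of the left side is $A+D$ for a diagonal $D$. The right side splits it into a rank-one matrix of norm $O(1/s)$, a matrix of rank at most two and norm $O(1)$, and a matrix of norm $O(s^2)$. By Weyl's inequalities, its singular values are
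$$O(1/s),\ O(1),\ O(1),\ O(s^2),\ O(s^2),\ O(s^2).$$
Theorem 1 with $s=\sqrt\varepsilon$ gives width $O(\varepsilon^{-7/2})$.

*Lower bound.* Let $x$ be uniform on a set $E$ of positive volume of the kind in (2). Write $H$ for differential entropy, so that $H(x)=\log\operatorname{vol}(E)$. Any linearly independent family of linear forms in $x$ has a bounded density with bounded support, so all entropies below are finite.

The derivatives $y_j=\partial_jq$ that we need are
$$y_1=\ell_2+\ell_1+x_6,\quad y_2=\ell_2,\quad y_3=\ell_2-\ell_1-x_6,\quad y_4=-\ell_1,\quad y_6=\ell_3.$$
Each $y_j$ is within $\delta$ of a function of $x_j$, and $H(x_j)\le0$. With $\tau=\log(2\delta)$, we get
$$H(y_j\mid x_j)\le\tau,\qquad H(x_j,y_j)\le\tau.$$
We evaluate $H(x)$ in two bases. A fixed invertible linear map changes entropy by a constant.

The first basis is $(x_1,y_1,x_3,y_3,x_2,y_6)$. Its first four forms determine $\ell_2=(y_1+y_3)/2$, and its first five determine $x_6=(y_1-y_3)/2-\ell_1$. Then $y_6$ determines $x_5$ and $\ell_2$ determines $x_4$, so it is indeed a basis. By the chain rule,
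$$\begin{aligned}H(x)&\le H(x_1,y_1)+H(x_3,y_3)+H(x_2\mid\ell_2)+H(y_6\mid x_6)+O(1)\\&\le4\tau-H(\ell_2)+O(1).\end{aligned} \tag{8}$$
The last step uses $H(x_2\mid\ell_2)=H(x_2,y_2)-H(\ell_2)$.

The second basis is $(\ell_2,x_1,y_1,x_4,y_4,y_6)$. Its first five forms determine $x_6=y_1-\ell_2+y_4$. Then $x_5=y_6-\ell_2-x_4$, after which $y_6$ determines $x_3$ and $y_4$ determines $x_2$. Therefore
$$\begin{aligned}H(x)&\le H(\ell_2)+H(x_1,y_1)+H(x_4,y_4)+H(y_6\mid x_6)+O(1)\\&\le3\tau+H(\ell_2)+O(1).\end{aligned} \tag{9}$$

Adding (8) and (9) gives $2\log\operatorname{vol}(E)\le7\tau+O(1)$. Thus $\Lambda_A(\delta)=O(\delta^{7/2})$, and (6) completes the proof. ∎

Both exponents in the general bound of Theorem 3 are integers, so neither is sharp for this example.

### C. High-dimensional interactions

The constants above depend on $p$. We now keep track of that dependence for
$$F(x)=\frac{x^TAx}{2\sqrt p},\qquad x\in\mathcal X^p. \tag{10}$$
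In the *chain case*, $A$ is the adjacency matrix of the path. In the *Gaussian case*, $A$ is symmetric with zero diagonal and has independent $\mathcal N(0,1/p)$ entries above it. Since $\|F\|^2=\sum_{i<j}A_{ij}^2/(144p)$, the target has norm of constant order, with high probability in the Gaussian case.

Zero forcing gives little for a dense matrix, so we first bound the sublevel volume by a moment argument. All constants in this subsection are absolute.

**Lemma 2.** *In the Gaussian case, let $p$ be sufficiently large and fix $p^{-1/2}\le\delta\le1$. With probability at least $1-3e^{-cp}$, we have $\|A\|_{\rm op}\le6$ and*
$$\Lambda_{A_{JJ}}(\delta)\le C^p\delta^{|J|}\qquad\text{for every }J\text{ with }|J|\ge p/2.$$

**Proof.** Add independent $\mathcal N(0,2/p)$ diagonal entries to $A$. This leaves every $\Lambda_{A_{JJ}}$ unchanged and produces an orthogonally invariant Gaussian matrix. Its operator norm is at most $3$ with probability at least $1-2e^{-cp}$ [13]. On this event $\|A\|_{\rm op}\le6$. Fix $J$, put $n=|J|$, and let $W$ be the corresponding principal submatrix of the enlarged matrix.

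*Reduction to finitely many $\psi$.* Divide $\mathcal X$ into $m=\lceil1/\delta\rceil$ equal cells. Let $\mathcal P$ consist of the tuples $\psi'=(\psi'_j)_{j\in J}$ that are constant on cells and take values in $\delta\mathbb Z\cap[-3\sqrt p,3\sqrt p]$. Then $|\mathcal P|\le(7p)^{pm}$. Write $\psi'(x)=(\psi'_j(x_j))_j$ and
$$U(\psi')=\operatorname{vol}\{x\in\mathcal X^J:|Wx-\psi'(x)|\le5\delta\sqrt p\}.$$
We claim that $\|W\|_{\rm op}\le3$ implies
$$\Lambda_W(\delta)\le\max_{\psi'\in\mathcal P}U(\psi'). \tag{11}$$

Let $E$ be a set in (2) for $W$. Clipping each $\psi_j$ at $\pm2\sqrt p$ can only enlarge $E$, so assume this has been done. Choose an independent uniform point in each cell of each coordinate. The expected fraction of the resulting product grid that lies in $E$ is $\operatorname{vol}(E)$. Fix a grid with at least this fraction.

On each cell, define $\psi'_j$ by rounding the value of $\psi_j$ at the chosen point to $\delta\mathbb Z$. If $x$ is in the same product cell as a grid point $\xi\in E$, then
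$$|Wx-\psi'(x)|\le|W(x-\xi)|+|W\xi-\psi(\xi)|+|\psi(\xi)-\psi'(x)|\le5\delta\sqrt p.$$
This proves (11).

*Moment bound.* In this step $W$ is not conditioned on its norm. Since $\int_{\mathbb R^d}e^{-\pi|y|^2}dy=1$, a ball of radius $\rho\sqrt p$ in $\mathbb R^d$ has volume at most $e^{\pi p}\rho^d$.

Fix $\psi'$, and put $t=\lceil m\log p\rceil$ and $k=n-t$. For large $p$, we have $t\le p/4$ and $\delta^{-t}\le e^p$. Take independent uniform points $x^1,\dots,x^t\in\mathcal X^J$. Then $\mathbb E\,U(\psi')^t$ is the probability that all of them satisfy $|Wx^s-\psi'(x^s)|\le5\delta\sqrt p$.

Let $\Pi_s$ be the projection onto the orthogonal complement of $x^1,\dots,x^{s-1}$. Almost surely its rank is $d_s=n-s+1>k$. Condition on all the points and on $Wx^1,\dots,Wx^{s-1}$. By orthogonal invariance, $\Pi_sW\Pi_s$ is independent of these images. Thus $\Pi_sWx^s$ is Gaussian on the range of $\Pi_s$, with covariance at least $|\Pi_sx^s|^2I/p$.

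Put $\gamma_s=5\delta\sqrt p/|\Pi_sx^s|$. Multiplying the maximum density by the volume of the ball, the conditional probability of the $s$th inequality is at most
$$\min\{1,e^{\pi p}\gamma_s^{d_s}\}\le e^{\pi p}\gamma_s^k.$$

The cube lies in the ball of radius $\sqrt p$. Applying the ball estimate in the range and the kernel of $\Pi_s$ gives
$$\operatorname{vol}\{x\in\mathcal X^J:|\Pi_sx|\le\rho\sqrt p\}\le e^{2\pi p}\rho^{d_s}.$$
Consequently,
$$\mathbb E_{x^s}\Big(\frac{\sqrt p}{|\Pi_sx^s|}\Big)^k\le1+ke^{2\pi p}\int_0^1\rho^{d_s-k-1}d\rho\le1+ke^{2\pi p}.$$
Integrating over $x^t,\dots,x^1$ in turn, and using $\delta^{-t}\le e^p$, yields $\mathbb E\,U(\psi')^t\le(C_1^p\delta^n)^t$.

By Markov's inequality, $U(\psi')>e^{4p}C_1^p\delta^n$ has probability at most $e^{-4pt}$. There are at most $2^p(7p)^{pm}\le e^{3pt}$ pairs $(J,\psi')$. A union bound and (11) finish the proof. ∎

**Theorem 5.** *There are $c,C,\varepsilon_0>0$ with the following property. Fix $p$ and $p^{-1/2}\le\varepsilon\le\varepsilon_0$, and let $F$ be as in (10). In the chain case, and with probability at least $1-3e^{-cp}$ in the Gaussian case,*
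$$\Big(\frac1{\varepsilon\,(\log(1/\varepsilon))^{C}}\Big)^p\le N(F,\varepsilon)\le\Big(\frac4\varepsilon\Big)^p.$$

**Proof.** Put $L=\lceil\log(1/\varepsilon)\rceil$ and $\eta=6L^4\varepsilon$. For small $\varepsilon_0$, the dimension $p$ is large, $L\ge100$ and $p^{-1/2}\le\eta\le1$. In the Gaussian case, work on the event of Lemma 2 for $\eta$. In both cases $\|A\|_{\rm op}\le6$.

*Upper bound.* Round each $x_j$ to the centre $\bar x_j$ of one of $m=\lceil3/\varepsilon\rceil$ equal cells. The functions $x_ix_j-\bar x_i\bar x_j$, $i<j$, are orthogonal by parity and bounded by $1/(2m)$. Since $\sum_{i<j}A_{ij}^2\le18p$, the squared rounding error is at most $18/(4m^2)\le\varepsilon^2$. Store the cell indices as base-$m$ digits in the additive part, and let the link interpolate the $m^p$ values.

*Lower bound.* Let $u=g\circ f$ have error at most $\varepsilon$, where $g$ is a link of width $N$ clipped to the range of $F$. Since $|F|\le\frac34\sqrt p$, we have $\mathrm{TV}(g)\le2\sqrt p\,(N+1)$.

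We first damp the high-order part of the error by averaging out random coordinates, a standard device in analysis on product spaces [14]. Let $u-F=\sum_T\zeta_T$ be the orthogonal ANOVA decomposition. For an index set $S$, put $\zeta^S=\mathbb E[u-F\mid X_S]$. Then
$$\mathcal I(\zeta^S)=2\sum_{T\subset S}|T|\,\|\zeta_T\|^2.$$
Keep each index in $S$ independently with probability $1-1/L$. Since $k(1-1/L)^k\le L/2$ for all $k$, the expected value of this sum is at most $L\varepsilon^2$. By Markov's inequality, some $S$ satisfies both
$$|S|\ge p-3p/L,\qquad\mathcal I(\zeta^S)\le3L\varepsilon^2.$$

The function $\sqrt p\,\mathbb E[u\mid X_S]$ is again an additive model with a link, namely
$$t\mapsto\sqrt p\;\mathbb E\,g\Big(t+\sum_{j\notin S}f_j(X_j)\Big).$$
This link has variation at most $2p(N+1)$. The corresponding target is $\frac12x_S^TA_{SS}x_S$.

Apply Lemma 1 with $\delta=3L\varepsilon$ and $\Omega=\mathcal X^S$. It gives a set $E$ and an index set $J$ with $|J|\ge p-11p/L$. Once the coordinates in $S\setminus J$ are fixed, their contributions can be absorbed into the $\psi_j$. Fubini's theorem and (3) therefore give
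$$\Lambda_{A_{JJ}}(\eta)\ge\operatorname{vol}(E)\ge\frac1{36p^{3/2}(N+1)(L+1)^p}. \tag{12}$$

In the chain case, $J$ induces at most $p-|J|+1$ paths. Forcing from one end of each gives
$$\Lambda_{A_{JJ}}(\eta)\le C^p\eta^{\,p-22p/L-1}.$$
In the Gaussian case, the same bound follows from Lemma 2. Combining it with (12), we obtain
$$\log(N+1)\ge(p-22p/L-1)\log(1/\eta)-p\log(L+1)-O(p).$$
Finally, $\log(1/\eta)=\log(1/\varepsilon)-\log(6L^4)$, and this is at most $\min\{L,\log p\}$. Hence $\log(N+1)\ge p\log(1/\varepsilon)-O(p\log L)$, which proves the claim. ∎

## VI. Conclusions

This paper quantified the ability of an unknown link to express bilinear interactions under uniform inputs. For targets of the form (1) on a forest, the optimal ReLU width is determined by the path cover number. In general, the exponent can be fractional and smaller than the minimum rank. For the normalized chain and most dense Gaussian quadratics, even a small constant error requires width exponential in the dimension. These limits apply to every way of fitting GSAMUL with such a link.

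We have not determined the exponent for every fixed matrix $A$. In particular, for a generic dense $A$ with $p$ fixed and $\varepsilon\to0$, it remains open whether the bounds of Theorems 1 and 2 agree.
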